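\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Memory threshold for detecting community structure in long streams of edge-weighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the memory needed to detect community structure in a dense weighted graph on $n$ nodes, when each edge is observed through polynomially many (at least $n^{10}$) weak measurements. For every fixed balanced block model with sub-Gaussian scores, the answer jumps at the Kesten--Stigum threshold. Above it, an entrywise mapping and an eigenvalue computation succeed with $O(\log n)$ passes and $O(n\log^2n)$ bits. Below it, every algorithm that tests consistently, or weakly recovers the clusters, has passes $\times$ bits $=\Omega(n^2)$. No hardness conjecture is used. The same holds for a single Gaussian-weighted graph given as a turnstile stream. We also treat two equal clusters whose weights differ in an unknown direction of an $m$-dimensional space, where $m$ is a small power of $n$. At signal strengths of order $\sqrt m$ the cost is $nm^k$ up to logarithms, except possibly at the jumps of $k$, which are given by zeros of Hermite polynomials.
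\end{abstract}

\section{Introduction}
Tokuda \cite{tokuda} tests for community structure by applying a mapping to each edge weight and inspecting the extreme eigenvalues of the resulting matrix. One mapping serves for differences in mean and another for differences in variance. That paper asks how the resulting eigenvectors should be combined to find the clusters. Behind this lies a more basic question: how much is lost by using only methods of this kind?

Statistical physics predicts that, with the right mapping, they reach the Kesten--Stigum threshold, and that no efficient method does better \cite{dkmz,hlm,lkz}. The barrier is not statistical, since exhaustive search succeeds below the threshold when there are many clusters \cite{banks}. The rigorous evidence for it concerns particular families of algorithms, such as low-degree polynomials \cite{hs,bbkmw} and first-order methods \cite{cmw}, or rests on a conjecture \cite{dhls}. For matrix--vector algorithms, \cite{sar} gives logarithmic lower bounds above the threshold. For multilayer graphs with unknown layer signs, \cite{lzz} gives low-degree evidence of a further barrier, located up to logarithms.

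A different approach allows arbitrary computation and limits only the memory. It has given unconditional bounds for mean estimation \cite{bgmnw} and tensor PCA \cite{dh}. Those bounds concern the order of magnitude of the signal, whereas the Kesten--Stigum threshold is a matter of a constant.

In the present paper we prove that this constant is the exact threshold for algorithms with limited memory. Below it, the number of passes times the number of bits must be of order $n^2$, which is about the size of the whole graph. Above it, nearly linear memory suffices. To our knowledge, no earlier unconditional bound for general memory-bounded algorithms locates this threshold in a range where exhaustive search succeeds. For two equal clusters, we also find the price of not knowing which mapping to use.

The lower bounds have one main restriction: the data must arrive in a long stream. For general weights we assume at least $n^{10}$ weak measurements per edge. For Gaussian weights this amounts to a single graph in the usual turnstile model.

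The proof shows that the likelihood ratio of everything an algorithm remembers is governed by a quadratic form, with the structure that linear iterations would produce. We borrow the variational bound of \cite{catoni}, the mean-field view of large deviations \cite{cd}, the factorization of positive noncommutative polynomials \cite{helton}, and the interpolation method of \cite{barvinok}. The test is a matrix-valued Bethe Hessian \cite{skz}; see \cite{ysl} for a related construction. The lower bounds are the main contribution.

Section~2 gives the setting and the test, Section~3 the theorems, and Section~4 the application to Gaussian weights. The main proofs are in the Appendix.

\section{Method}
\subsection{Setting}
The $n$ nodes are assigned independently to $K\ge2$ clusters with fixed positive probabilities. Put $r=K-1$. We code the cluster of node $i$ by a vector $x_i\in\R^r$ with $\E x_i=0$ and $\E x_ix_i^T=I$. These vectors form an $n\times r$ matrix $X$, or a vector $x\in\R^r\otimes\R^n$, whose law is $\pi$.

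Let $g$ be a weight distribution on any measurable space. Let $\phi=(\phi_1,\dots,\phi_m)$ be centered orthonormal functions in $L^2(g)$, called \emph{scores}, with $|\phi|\le n^{1/100}$. Both $g$ and $\phi$ are known and may depend on $n$. Let $\sigma$ be the least number such that $\E_ge^{\ip{c,\phi}}\le e^{\sigma^2|c|^2/2}$ for all $c$. Then $1\le\sigma\le\sup|\phi|$.

The data are $L\le n^{O(1)}$ \emph{snapshots} of the graph. Given $x$, the weights $w^p_{ij}$ ($i<j$, $p\le L$) are independent, with density
\begin{equation}\label{model}
1+\frac1{\sqrt{nL}}\sum_{\ell=1}^m\phi_\ell(w)\,x_i^TH_\ell x_j
\end{equation}
relative to $g$. Here $H=(H_1,\dots,H_m)$ consists of real symmetric $r\times r$ matrices. The model is \emph{balanced}: the weights at a node have marginal law $g$ whatever its cluster. We write $\Pb_H$ for the joint law of $x$ and the data. The null hypothesis of no community structure is $\Pb_0$.

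For any tuple $A$ of real symmetric matrices, put
\[
|A|^2=\sum_\ell\|A_\ell\|_F^2,\qquad \cS_A(Z)=\sum_\ell A_\ell ZA_\ell,\qquad
\lambda(A)=\Big\|\sum_\ell A_\ell\otimes A_\ell\Big\|.
\]
The map $\cS_A$ is self-adjoint and preserves positivity, so $\lambda(A)$ is its largest eigenvalue. The Kesten--Stigum threshold is $\lambda(H)=1$.

An \emph{algorithm} reads the snapshots in order, in one or more passes. It may be randomized and may do any computation on the current snapshot, but it carries only a limited number of bits from one snapshot to the next. Its output is a function of its final state and its random bits. Its \emph{cost} is the number of passes times the number of bits.

A test is \emph{consistent} if both error probabilities tend to zero. An algorithm achieves \emph{weak recovery} if it outputs a unit vector $v\in\R^n$ with $\liminf\E|X^Tv|^2/n>0$.

\subsection{Statistical test}
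Let $Y_\ell$ be the symmetric matrix with zero diagonal and entries $(nL)^{-1/2}\sum_p\phi_\ell(w^p_{ij})$. For a tuple $A$ of $d\times d$ matrices, the entrywise mapping $w\mapsto\sum_\ell\phi_\ell(w)A_\ell$ produces
\[
\mathbf Y=\sum_\ell A_\ell\otimes Y_\ell .
\]
One pass multiplies a vector by $\mathbf Y$. Put $\mathbf D=\cS_A(I)\otimes I$. Algorithm~\ref{algo} checks whether $I-\theta\mathbf Y+\theta^2\mathbf D$ is singular for some $\theta$ well inside the unit disc.

\begin{algorithm}
\caption{Test based on a matrix-valued mapping}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} tuple $A$, margin $\gamma\in(0,1]$.
\STATE $\theta_1\leftarrow(1+\gamma/2)^{-1}$, \ $\theta_2\leftarrow(1+\gamma/4)^{-1}$, \ $t\leftarrow\lceil3\log n/\log(\theta_2/\theta_1)\rceil$
\STATE Draw standard Gaussian vectors $u_0,u_{-1}\in\R^{dn}$.
\STATE $u_{j+1}\leftarrow\mathbf Yu_j-\mathbf Du_{j-1}$ for $j=0,\dots,t-1$
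\STATE Reject the null hypothesis if $|(u_t,u_{t-1})|>2n\theta_2^{-t}$.
\end{algorithmic}
\end{algorithm}

The following holds for every $1\le L\le n^{O(1)}$, and so also for a single graph (proof in Appendix~\ref{appA}).

\begin{prop}\label{upper}
Fix $\gamma$. Let $m,d,|H|\le n^c$ for a small absolute constant $c>0$, and suppose $\|\cS_A^j(I)\|\le\sqrt d$ for all $j$. Algorithm~\ref{algo} uses $O(\log n)$ passes and $O(nd\log^2n)$ bits. It is consistent whenever $\lambda_{\max}(\sum_\ell A_\ell\otimes H_\ell)\ge1+\gamma$. If in addition $A$ and $H$ are fixed, weak recovery is possible with the same resources.
\end{prop}

\section{Memory needed by an arbitrary algorithm}
Our main theorem says that no algorithm of subquadratic cost improves on the threshold of this test (proof in Appendices~\ref{appB} and~\ref{appC}).

\begin{theorem}\label{main}
Fix $m$ and $H$, and let $n^{10}\le L\le n^{O(1)}$.
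\begin{itemize}
\item[(a)] If $\lambda(H)>1$, consistent testing and weak recovery are possible with $O(\log n)$ passes and $O(n\log^2n)$ bits.
\item[(b)] If $\lambda(H)<1$, neither is possible at cost $o(n^2/\sigma^2)$. At that cost, every test and every unit output $v$ satisfy
\[
\Pb_H(\mathrm{reject})\le C\sqrt{\Pb_0(\mathrm{reject})}+o(1),\qquad \E_H|X^Tv|^2=o(n),
\]
where $C$ depends only on $H$ and the cluster probabilities.
\end{itemize}
\end{theorem}

Part (a) uses knowledge of $H$. In the situation of \cite{tokuda}, one does not know how the block distributions differ. To model this, take two equally likely clusters, so that $x_i=\pm1$, and let $H_\ell=\sqrt\lambda\,h_\ell$ for an unknown unit vector $h\in\R^m$. For example, the scores may span the centered step functions on $m+1$ quantile bins of a continuous $g$.

Let $\zeta_k$ be the largest zero of the probabilists' Hermite polynomial of degree $k$. Thus $\zeta_1=0$, $\zeta_2=1$ and $\zeta_3=\sqrt3$. The next theorem gives the price of not knowing $h$ (proof in Appendix~\ref{appD}).

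\begin{theorem}\label{unknown}
Fix $k\ge1$, $\kappa\in(\zeta_k,\zeta_{k+1})$ and $0<\alpha\le c/k$, where $c$ is a small absolute constant. Let $m=\lfloor n^\alpha\rfloor$, $\lambda=\sqrt m/\kappa$, $|\phi|\le m$ and $n^{10}\le L\le n^{O(1)}$.
\begin{itemize}
\item[(a)] One test with $O(\log n)$ passes and $O(nm^k\log^2n)$ bits is consistent for all $h$.
\item[(b)] If $h$ is uniform on the sphere, the sum of the two error probabilities of any test of cost $o(nm^k/\log^{2k}n)$ tends to one.
\end{itemize}
\end{theorem}

If $h$ were known, Proposition~\ref{upper} with $d=1$ would give cost $O(n\log^3n)$.

\section{Application to Gaussian weights}
Consider a single graph with independent weights
\[
w_{ij}\sim N\big(n^{-1/2}(x_i^TH_\ell x_j)_{\ell\le m},\,I_m\big).
\]
In a \emph{turnstile stream}, the weights arrive as sums of polynomially many updates of polynomially bounded size. An algorithm must work however the weights are split into updates.

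\begin{cor}\label{gauss}
Theorem~\ref{main} with $\sigma=1$, and Theorem~\ref{unknown}, hold for multi-pass turnstile algorithms on this graph.
\end{cor}
\begin{proof}
Take $L=n^{10}$ and $\theta=(nL)^{-1/2}$. Using a Gaussian bridge, which does not depend on $x$, write $w_{ij}=L^{-1/2}\sum_pz^p_{ij}$ with independent $z^p_{ij}\sim N(\theta(x_i^TH_\ell x_j)_\ell,I_m)$. Let $\phi_\ell(z)$ be $z_\ell1\{|z_\ell|\le\log n\}$, rescaled to unit variance. These scores have bounded $\sigma$.

The squared Hellinger distance between the law of $z^p_{ij}$ and (\ref{model}) is $O(|H|^4\theta^4+|H|^2\theta^2e^{-\log^2n/3})$. Its sum over $i,j,p$ tends to zero, so the lower bounds transfer. The same comparison transfers the upper bounds, because each pass of those algorithms is linear in the updates.
\end{proof}

\begin{exmp}
Take $m=1$, $K\ge11$ equally likely clusters and $H_1=\sqrt\lambda\,I$, with $4\log K/(K-1)<\lambda<1$. Maximizing $\sum_{i<j}w_{ij}\ip{x_i,x_j}$ over nearly balanced partitions gives a consistent test, by a union bound (cf.\ \cite{banks}). It needs one pass and $O(n^2\log n)$ bits. By Corollary~\ref{gauss}, this cost is optimal up to the logarithm.
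\end{exmp}

\begin{exmp}
In the location--scale model of \cite{tokuda}, let $g=N(0,1)$ and $\theta=(nL)^{-1/2}$. Give each snapshot the means $\theta x_i^TH_1x_j$ and the standard deviations $1+\theta x_i^TH_2x_j/\sqrt2$. The scores are $w$ and $(w^2-1)/\sqrt2$. After the same truncation, Theorem~\ref{main} applies with $\sigma=O(\log^2n)$. The threshold is $\|H_1\otimes H_1+H_2\otimes H_2\|=1$, and it is attained by the mapping $w\mapsto wH_1+(w^2-1)H_2/\sqrt2$.
\end{exmp}

\section{Discussion}
For long streams, an entrywise mapping followed by an eigenvalue computation has the best threshold among all algorithms of subquadratic cost, provided that the scores are sub-Gaussian and the mapping may take matrix values. The same matrix yields an estimate correlated with the clusters.

Our bounds concern memory and passes, not running time. They do not cover short streams, and in particular not a single graph whose weights each arrive in one piece. We have not tried to optimize the exponent $10$. The critical cases $\lambda(H)=1$ and $\kappa=\zeta_k$ also remain open.

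\newpage
\appendix
\begin{center}{\bf\Large APPENDIX}\end{center}

\section{Proof of Proposition~\ref{upper}}\label{appA}
We use the following result \cite[Section 2.3.2]{bvh}. Let $Z=Z_0+\sum Z_i$ be Hermitian of size $N$, where $Z_0$ is deterministic and the $Z_i$ are independent, centered and of norm at most $R$. Put $\varsigma^2=\|\E(Z-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. Let $Z_{\rm free}$ be the semicircular model with the same mean and covariance. With probability at least $1-2Ne^{-u}$, every eigenvalue of $Z$ lies within
\[
C\big(v^{1/2}\varsigma^{1/2}\log^{3/4}N+vu^{1/2}+R^{1/3}\varsigma^{2/3}u^{2/3}+Ru\big)
\]
of the spectrum of $Z_{\rm free}$. By dilation, the same holds for singular values.

Condition on $x$ and put $\mathbf Y^0=\mathbf Y-\E\mathbf Y$. For this matrix $v,R\le n^{-0.48}$ and $\varsigma\le n^{O(c)}$. With $u=\log^2n$, the error above is at most $n^{-1/8}$.

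We factorize the free model in the manner of \cite{lehner}. Let $l_{ij\ell}$ be free creation operators, $E_{ij}$ the matrix units, and
\[
\mathbf L=(n-1)^{-1/2}\sum_{i<j,\,\ell}A_\ell\otimes(E_{ij}+E_{ji})\otimes l_{ij\ell}.
\]
Under (\ref{model}) the covariance of $\phi$ is $I+O(n^{-0.48})$. Hence $\mathbf Y^0_{\rm free}$ is within $n^{-1/3}$ of $\mathbf L+\mathbf L^*$. Let $\Pi$ project onto $\R^d\otimes\operatorname{range}X$. The $l_{ij\ell}$ are isometries with orthogonal ranges, so
\[
\mathbf L^*\mathbf L=\mathbf D,\qquad\|\mathbf L^j\|^2=\|\cS_A^j(I)\|\le\sqrt d,\qquad\|\Pi\mathbf L\|^2\le C\sqrt d/n .
\]
Put $\mathbf P^0(\theta)=I-\theta\mathbf Y^0+\theta^2\mathbf D$. For $|\theta|\le\theta_2$ and $0\le s\le C\sqrt d$, the free model of $\mathbf P^0(\theta)-s\Pi$ is therefore within $n^{-1/4}$ of
\[
(I-\theta\mathbf L^*)(I-s\Pi)(I-\theta\mathbf L).
\]
Also $\|(I-\theta\mathbf L)^{-1}\|\le d^{1/4}/(1-\theta_2)$. A net in $(\theta,s)$ now shows that, with probability tending to one, $\|\mathbf P^0(\theta)\|\le C\sqrt d$ and
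\begin{equation}\label{smin}
s_{\min}(\mathbf P^0(\theta)-s\Pi)\ge c_\gamma/\sqrt d
\end{equation}
for all complex $|\theta|\le\theta_2$ and all $s\in\{0\}\cup[1+\gamma/4,C\sqrt d]$.

The algorithm iterates $\mathbf C=\left(\begin{smallmatrix}\mathbf Y&-\mathbf D\\ I&0\end{smallmatrix}\right)$. The Schur complement of $I-\theta\mathbf C$ is $\mathbf P(\theta)=I-\theta\mathbf Y+\theta^2\mathbf D$. Under the null, $\mathbf P=\mathbf P^0$. Then (\ref{smin}) and Cauchy's estimate give $\|\mathbf C^t\|\le C_\gamma d\,\theta_2^{-t}$, and the test accepts with high probability.

Under the alternative, $X^TX/n=I+O_{\Pb}(n^{-1/2})$. So $\E\mathbf Y$ is within $n^{-1/3}$ of a copy of $\sum A_\ell\otimes H_\ell$ acting on the range of $\Pi$. Let $w$ be a top unit eigenvector of this copy.

By (\ref{smin}) and continuity in $\theta$, we have $\mathbf P^0(\theta_1)\succeq c_\gamma d^{-1/2}I$. The eigenvalues of its Schur complement onto the range of $\Pi$ are the $s$ for which $\mathbf P^0(\theta_1)-s\Pi$ is singular. By (\ref{smin}) they are below $1+\gamma/4$. Hence there is $u$ with $\Pi u=w$ and $u^T\mathbf P^0(\theta_1)u\le1+\gamma/4$, and then $|u|^2\le C_\gamma\sqrt d$. Since $\theta_1(1+\gamma)\ge1+\gamma/3$, we get $u^T\mathbf P(\theta_1)u\le-\gamma/13$.

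Thus $\mathbf P$ is singular somewhere in $(0,\theta_1)$, and $\mathbf C$ has a real eigenvalue above $1/\theta_1$. With high probability the initial vector has inner product at least $1/n$ in absolute value with a unit left eigenvector. The final norm is then at least $\theta_1^{-t}/n\ge n^2\theta_2^{-t}$, and the test rejects. Since $\|\mathbf C\|^t\le e^{O(\log^2n)}$, it is enough to keep $O(\log^2n)$ bits per coordinate.

If $A,H$ are fixed, $\mathbf P(\theta_1)$ has bounded norm and an eigenvalue below a negative constant. In $O(\log n)$ passes the shifted power method finds a unit $u$ with $u^T\mathbf P(\theta_1)u<0$. The lower bound on $\mathbf P^0(\theta_1)$ forces $|\Pi u|\ge c'>0$. Choose one of the $d$ components of $u$ in $\R^n$ with probability equal to its squared norm, and normalize it. This gives weak recovery. \qed

\section{What an algorithm can remember}\label{appB}
Give snapshot $p$ to player $p$. In a \emph{protocol}, the players write bits on a public board, one per step, and each writes at most $nB$ bits. An algorithm of cost $nB$ is such a protocol, in which each player writes out the memory state. Our estimates are uniform over protocols, so we may fix the random bits. Time runs up to $t_*\le LnB$. We may assume $B\ge\log^2n$, and we put $\beta=\sigma^2B$.

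Let $q\ge\max(m,|H|^2)$ exceed a constant depending on the cluster probabilities. Let $\epsilon=q^{-a}$ for a large absolute constant $a\ge20$. We assume
\[
\epsilon\ge n^{-1/50},\qquad\beta\le\epsilon^{12}n,\qquad\text{and put }T=\beta/\epsilon^4 .
\]
The sign $\lesssim$ hides a power of $q$ that does not depend on $a$.

\subsection{The likelihood ratio}
The data compatible with the board at time $t$ form a product set $\prod_pE_p$. So the snapshots remain independent under $\Pb_0$ given the board. Let $\phi^p=(\phi_\ell(w^p_{ij}))_{i<j,\ell}$, a vector of norm at most $n^{1.01}$. Suppressing $t$, define
\begin{gather*}
b_p=\E_0[\phi^p\mid E_p],\qquad y=L^{-1/2}\sum_pb_p,\qquad\Sigma=L^{-1}\sum_pb_pb_p^T,\\
G(\xi)=\ip{y,\xi}-\tfrac12\xi^T\Sigma\xi,\qquad\xi_A(x)=n^{-1/2}(x_i^TA_\ell x_j)_{i<j,\ell}.
\end{gather*}
Here $A$ is any tuple of size $d$, and $x\in\R^d\otimes\R^n$. Let $M_{p\ell}$ be the symmetric matrix with zero diagonal and entries $n^{-1/2}b_{p,ij\ell}$. Put
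\begin{gather*}
M_p(A)=\sum_\ell A_\ell\otimes M_{p\ell},\qquad M(A)=L^{-1/2}\sum_pM_p(A),\\
D(A)=L^{-1}\sum_pM_p(A)^2,\qquad P(A)=I-M(A)+D(A).
\end{gather*}
Then $\ip{b_p,\xi_A(x)}=\frac12x^TM_p(A)x$. Applying the definition of $\Sigma$ row by row gives
\begin{equation}\label{row}
L^{-1}\sum_p\Big|\sum_\ell M_{p\ell}z_\ell\Big|^2\le\|\Sigma\|\sum_\ell|z_\ell|^2\qquad(z_\ell\in\R^n).
\end{equation}

Write $I_S$ for the projection onto the coordinates of a set $S$ of nodes. Call a time \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $\Pb_0(E_p)\ge e^{-2nB}$ for all $p$.
\item[(R2)] $\|L^{-1}\sum_p\E_0[(\phi^p)^{\otimes j}\mid E_p]-\E_0(\phi^1)^{\otimes j}\|_F\le n^{j-4}$ for $j=2,4$.
\item[(R3)] $|y|^2\le Cn\beta$.
\item[(R4)] $P(A)\succeq I_S-C\epsilon I$ whenever $d,|A|^2\le1/\epsilon$ and $|S|\le\epsilon^5n$.
\end{itemize}
By Jensen's inequality and the definition of $\sigma$, (R1) and (R2) give
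\begin{equation}\label{Sigma}
\tr\Sigma\le4n\beta,\qquad\|\Sigma\|\le1+n^{-2}.
\end{equation}
At a regular time, (\ref{row}), (R3) and (R4) for $\pm H$ give
\begin{equation}\label{norms}
\|M(H)\|+\|D(H)\|\le Cq,\qquad\|M(H)\|_F^2+\tr D(H)\lesssim\beta .
\end{equation}

Given $x$, and with $\xi=\xi_H(x)$, the log-likelihood ratio of the board is
\[
F_t(x)=\sum_p\log\E_0\Big[\prod_{i<j}\big(1+L^{-1/2}\ip{\xi_{ij},\phi(w^p_{ij})}\big)\Bigm|E_p\Big].
\]
For $|\xi|\le n^{0.6}$ we have $L\,(L^{-1/2}n^{1.01}|\xi|)^3=o(1)$. So terms of order three or more in $\xi$ are negligible, and one step changes $F_t$ by $o(1)$. By (R2), the second-order terms of the products sum to $O(|\xi|^2/n^2)$. Hence, uniformly in $x$,
\begin{equation}\label{FG}
F_t(x)=G(\xi_H(x))+o(1)\quad\text{at regular times}.
\end{equation}
In the same way, at all times and for $|\xi|\le n^{0.6}$,
\begin{equation}\label{mart}
\cL_t(\xi):=\prod_p\big(1+L^{-1/2}\ip{b_p,\xi}\big)=e^{G(\xi)+o(1)}.
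\end{equation}
By conditional independence, $\cL_t(\xi)$ is the conditional expectation of the same product with $\phi^p$ in place of $b_p$. It is thus a positive $\Pb_0$-martingale of mean one.

\begin{lemma}\label{regular}
With $\Pb_0$-probability at least $1-e^{-2T}$, all times are regular.
\end{lemma}
\begin{proof}
\emph{(R1).} Fix the other snapshots. The final sets $E_p$ then partition the values of snapshot $p$ into at most $2^{nB}$ parts. So (R1) fails with probability at most $Le^{-nB}$.

\emph{(R2).} By the bounded differences inequality, $L^{-1}\sum_p(\phi^p)^{\otimes j}$ is within $n^{j-4}/2$ of its mean except with probability $\exp(-cn^{1.9})$. Its norm is always at most $n^5$. Doob's inequality transfers the bound to the conditional expectations at all times.

\emph{A variational bound.} Let $\nu$ be a fixed probability measure on vectors $\xi$. Apply Doob's inequality to $\int_{|\xi|\le n^{0.6}}\cL_t\,d\nu$, and then the Gibbs variational formula. With probability at least $1-e^{-z}$,
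\begin{equation}\label{PB}
\int G\,d\rho\le\mathrm{KL}(\rho\|\nu)+z+1
\end{equation}
for all times and all $\rho$ supported on $|\xi|\le n^{0.6}$. The measures $\rho$ used below have mass $1-e^{-cn}$ on this ball. Conditioning on it changes both sides by $o(1)$.

\emph{(R3).} Take $s^2=n^{-0.9}$, $z=s^2n\beta$, $\nu=N(0,s^2I)$ and $\rho=N(s^2\sqrt{n\beta}\,y/|y|,s^2I)$. By (\ref{Sigma}) and (\ref{PB}), $s^2\sqrt{n\beta}\,|y|\le Cs^2n\beta$.

\emph{(R4).} Fix $A$ and $S$. Let $\nu$ be the law of $\xi_A(x)$, where $x$ has independent centered Gaussian coordinates, of variance $1/\epsilon$ on $S$ and $1$ elsewhere. Let $\rho$ be the law of $\xi_A(x)$ for $x\sim N(u,I)$, where $|u|^2=\epsilon^2n$. Then
\[
\mathrm{KL}(\rho\|\nu)\le\tfrac12u^T(I-I_S+\epsilon I)u+\tfrac12d|S|\log(1/\epsilon).
\]
Since $\tr M_p(A)=0$,
\[
\int G\,d\rho=\tfrac12u^T(M(A)-D(A))u-\tfrac12\xi_A(u)^T\Sigma\,\xi_A(u)-\tfrac14\tr D(A).
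\]
Now $|\xi_A(u)|^2\le|A|^2|u|^4/n$ and $\tr D(A)\le8|A|^2\beta$. These two quantities and $d|S|\log(1/\epsilon)$ are at most $\epsilon^3n$. With $z=\epsilon^3n$, (\ref{PB}) gives $u^T(P(A)-I_S)u\ge-C\epsilon|u|^2$ for all such $u$. Finally, take a union bound over $S$, $d$ and an $n^{-10}$-net of tuples $A$. There are at most $\exp(\epsilon^4n)$ choices.

Each of the four failure probabilities is at most $e^{-3T}$.
\end{proof}

\subsection{A barrier}
Write $\xi=\xi_H$, $M_p=M_p(H)$, $M=M(H)$, $D=D(H)$, and
\[
Q(x)=\xi(x)^T\Sigma\,\xi(x),\qquad\Psi(x)=|\ip{y,\xi(x)}|+Q(x).
\]
The $x_i$ are independent and bounded. So convex Lipschitz functions of $x$ have Gaussian concentration, by Talagrand's inequality. Consequently \cite{adamczak}, for every matrix $R$,
\begin{equation}\label{HW}
\pi\big(|x^TRx-\tr R|>C(\sqrt s\|R\|_F+s\|R\|)\big)\le2e^{-s}.
\end{equation}

\begin{lemma}\label{quartic}
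At a regular time, let $T\le s\le n$. Outside a set of measure $e^{-3s}$, independent $x,x'\sim\pi$ satisfy
\[
|Q(x)-x^TDx|\lesssim\beta+\frac{s^{3/2}}{\sqrt n},\qquad|\xi(x)^T\Sigma\,\xi(x')|\lesssim\frac{s^{3/2}}{\sqrt n},\qquad\Psi(x)\lesssim s.
\]
\end{lemma}
\begin{proof}
By Markov's inequality it suffices to bound $L^{4s}$ norms. Expand $Q$ over pairs of edges that are equal, adjacent or disjoint. Equal pairs contribute $\lesssim\beta$.

\emph{Disjoint pairs.} Split the nodes at random into four classes, and let $x^1,\dots,x^4$ be the restrictions of $x$. They are independent. The contribution is a constant times the average over splittings of $\xi(x^1,x^2)^T\Sigma\,\xi(x^3,x^4)$, where $\xi(\cdot,\cdot)$ is the polarization of $\xi$.

The function $|\Sigma\xi(x^1,x^2)|$ has mean square $\lesssim\tr\Sigma/n\lesssim\beta$. In each argument it is convex, with Lipschitz constant $\lesssim1$. Concentration in one argument and then the other bounds its $L^{4s}$ norm by $\lesssim\sqrt s$. Given $x^1,x^2$, we have a bilinear form in $x^3,x^4$ of Frobenius norm $\lesssim|\Sigma\xi(x^1,x^2)|/\sqrt n$. So (\ref{HW}) gives the bound $s^{3/2}/\sqrt n$. The same argument bounds $\xi(x)^T\Sigma\,\xi(x')$.

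\emph{Adjacent pairs.} In terms of $r\times r$ blocks, these contribute
\[
L^{-1}\sum_p\sum_i\sum_{j\ne k}x_j^T(M_p)_{ji}\,x_ix_i^T\,(M_p)_{ik}x_k .
\]
Replacing $x_ix_i^T$ by $I$ gives $x^TDx+O(\tr D)$. For the remainder, split the nodes into three random classes. We obtain bilinear forms $(x^2)^TRx^3$, where $R=\sum_iR_i$ runs over the first class, and $R_i$ is centered and depends only on $x_i$.

Moreover $\pm R_i\preceq CD_i$, where $D_i=L^{-1}\sum_pM_pI_{\{i\}}M_p$. By (\ref{Sigma}), $\|D_i\|\lesssim1/n$ and $\sum_i\tr D_i\lesssim\beta$. Hence $\sum_i\|D_i\|_F^2\lesssim\beta/n$. The bounded differences inequality gives $\|R\|_F\lesssim\sqrt{s\beta/n}$ and $\|R\|\lesssim\sqrt{s/n}$ in $L^{4s}$. Again (\ref{HW}) gives $s^{3/2}/\sqrt n$.

The bound on $\Psi$ now follows from (\ref{norms}) and (\ref{HW}) for $M$ and $D$.
\end{proof}

Call a time \emph{good} if it is regular and $P(H)\succeq I/q$. Put $c_0=1/\max|x_1|^2\le1$ and $\delta=c_0/(2q)$.

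\begin{lemma}\label{barrier}
At a good time, $\pi(G(\xi(x))\ge s)\le e^{-(1+\delta)s}$ for $T\le s\le\epsilon^8n$.
\end{lemma}
\begin{proof}
Let $R=M-D$. Let $\Pi$ project onto its eigenvectors with eigenvalues above $\epsilon$ in absolute value. By (\ref{norms}), $\operatorname{rank}\Pi\lesssim\epsilon^2s$ and $|\tr R(I-\Pi)|\lesssim\epsilon^3s$. Use Lemma~\ref{quartic}, and (\ref{HW}) for $R(I-\Pi)$ and $\Pi$. Outside a set of measure $Ce^{-3s}$,
\[
G(\xi(x))\le\tfrac12(\Pi x)^TR\,\Pi x+C\epsilon s,\qquad|\Pi x|^2\le Cs .
\]
These values of $\Pi x$ can be covered by $e^{\epsilon s}$ balls of radius $\epsilon\sqrt s/q$.

Suppose the lemma fails. Then one ball has $\pi(\Pi x\in\text{ball})\ge e^{-(1+\delta+2\epsilon)s}$, and $z^TRz\ge2(1-C\epsilon)s$ at all its points. Condition $\pi$ on this event. Let $u$ be the conditional mean of $x$, and $S=\{i:|u_i|>\epsilon\}$.

A law of $x_i$ with mean $u_i$ has relative entropy at least $\frac12c_0|u_i|^2$, by Hoeffding's lemma. It also has relative entropy at least $\frac12|u_i|^2-C|u_i|^3$, by Taylor expansion of the moment generating function. Relative entropy with respect to a product measure is superadditive, so
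\begin{equation}\label{ent}
u^T(I_{S^c}+c_0I_S)u\le2(1+\delta+C\epsilon)s .
\end{equation}
In particular $|u|^2\le Cs$ and $|S|\le\epsilon^5n$. The ball is convex, so it contains $\Pi u$. Hence $u^TRu\ge2(1-C\epsilon)s$.

On the other hand, $R\preceq(1-1/q)I$ at a good time, and $R\preceq I_{S^c}+C\epsilon I$ by (R4). Averaging with weights $c_0$ and $1-c_0$ gives
\[
R\preceq(1-2\delta)(I_{S^c}+c_0I_S)+C\epsilon I .
\]
With (\ref{ent}), this yields $u^TRu\le2(1-\delta+C\epsilon)s$, a contradiction.
\end{proof}

Let $\tau_0$ be the first time that is not good. Let $\tau_1$ be the first time with $F_t(x)>T+1$. Each is infinite if there is no such time. Up to and including $\tau_1$, the likelihood ratio is at most $e^{T+2}$. So (\ref{FG}) and Lemma~\ref{barrier} give
\begin{equation}\label{stop}
\Pb_H(\tau_1<\tau_0)\le t_*\,e^{T+2}e^{-(1+\delta)T}=o(1),
\end{equation}
because $\delta T\ge\log^2n$.

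\section{Proof of Theorem~\ref{main}}\label{appC}
For (a), apply Proposition~\ref{upper} with $A=H/\sqrt{\lambda(H)}$. For (b), take $q$ to be a large constant. Then $\epsilon$ is constant and $T=o(n)$.

\paragraph{Every regular time is good.}
Since $\lambda(H)<1$, the series $J=\sum_{j\ge0}\cS_H^j(I)$ converges, and $J-\cS_H(J)=I$. For a small constant $\eta$, put $Z=(I+\eta J)^{-1}$ and $A_\ell=Z^{-1/2}H_\ell Z^{-1/2}$. With $r\times r$ matrices acting on the first tensor factor,
\[
P(H)=Z^{1/2}P(A)Z^{1/2}+(I-Z)-\frac\eta L\sum_pM_p(H)JM_p(H).
\]
We bound the three terms by (R4), by $I-Z\succeq\eta J-\eta^2J^2$, and by (\ref{row}):
\[
P(H)\succeq-C\epsilon I+\eta J-\eta^2J^2-\eta(1+n^{-2})\cS_H(J)\succeq I/q,
\]
once $\eta$ is small and $q$ is large. The same bound holds for $\theta H$, $0\le\theta\le1$, with the same $J$.

By Lemma~\ref{regular}, $\Pb_H(\tau_0\le\tau_1,\ \tau_0<\infty)\le e^{T+2}e^{-2T}$. Together with (\ref{stop}), this gives
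\begin{equation}\label{small}
\Pb_H\big(t_*\text{ is regular and }F_{t_*}(x)\le T+1\big)\to1 .
\end{equation}

\paragraph{Recovery.}
For each fixed unit vector $v$ and each $\eta>0$, we have $\pi(|X^Tv|^2\ge\eta n)\le Ce^{-c\eta n}$. The output is independent of $x$ under $\Pb_0$. So (\ref{small}) gives
\[
\Pb_H(|X^Tv|^2\ge\eta n)\le o(1)+Ce^{T+1-c\eta n}\to0 .
\]
As $|X^Tv|^2\le Cn$, the claim follows.

\paragraph{Testing.}
We approximate the likelihood ratio by the conditional expectation of a polynomial of degree $o(n)$. Suppose that $t_*$ is regular. For complex $|z|\le2$, write
\[
f_x(z)=\cL_{t_*}(z\xi(x))=\sum_jI_j(x)z^j=\exp\big(z\ip{y,\xi(x)}-\tfrac12z^2Q(x)+o(1)\big).
\]
Let $\mathcal X=\{\Psi\le\epsilon^8n\}$. Lemma~\ref{quartic} gives $\pi(\mathcal X^c)\le e^{-cn}$ and $\int_{\mathcal X}e^{c\Psi}d\pi\le e^{CT}$. Lemma~\ref{barrier} for $\theta H$ gives $\int_{\mathcal X}e^{(1+\delta/2)G(\theta\xi)}d\pi\le e^{CT}$ for $\theta\in[0,1]$. Also
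\[
\log|f_x(z)|\le G(\theta\xi(x))+C|z-\theta|\,\Psi(x)+1 .
\]
Take a finite grid of values $\theta$ and apply H\"older's inequality. We find a fixed complex neighborhood $U$ of $[0,1]$ with $\int_{\mathcal X}\sup_U|f_x|\,d\pi\le e^{CT}$.

For a constant $b<1$ close to one, $\psi(z)=\log(1-bz)/\log(1-b)$ maps a closed disc of some radius $\rho>1$ about the origin into $U$. Its Taylor coefficients are nonnegative, $\psi(0)=0$ and $\psi(1)=1$. Let $\hat f_x$ be the sum of the Taylor coefficients of $f_x\circ\psi$ up to order $N=\lceil C'T\rceil$. Then
\[
\hat f_x=\sum_{j\le N}c_jI_j(x)\quad\text{with deterministic }c_j\in[0,1].
\]
For large $C'$, Cauchy's estimate gives $\int_{\mathcal X}|f_x(1)-\hat f_x|\,d\pi\le C\rho^{-N}e^{CT}=o(1)$.

For every $x$ we have $\Psi(x)\le Cn$. Cauchy's estimate on $|z|=N/n$ therefore gives $|\hat f_x|\le(Cn/N)^N=e^{o(n)}$. So $\mathcal X^c$ contributes $o(1)$ to $\hat f:=\int\hat f_x\,d\pi$, and
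\[
\int_{\mathcal X}e^{F_{t_*}}d\pi\le2|\hat f|+o(1).
\]
By (\ref{small}), $\Pb_H(x\notin\mathcal X)\to0$. Hence
\[
\Pb_H(\mathrm{reject})\le2\big(\E_0\hat f^2\big)^{1/2}\,\Pb_0(\mathrm{reject})^{1/2}+o(1).
\]

It remains to bound $\E_0\hat f^2$. This is the usual low-degree calculation (cf.\ \cite{bbkmw}). Replacing $b_p$ by $\phi^p$ can only increase the second moment, and it makes different degrees orthogonal. Thus
\[
\E_0\hat f^2\le\sum_{j\le N}\E|\ip{\xi(x),\xi(x')}|^j/j! .
\]
Put $W=\|X^TX'\|_F^2/(2n)\le Cn$. Then $|\ip{\xi(x),\xi(x')}|\le\lambda(H)W+C$.

The matrix $X^TX'$ is a sum of $n$ independent bounded isotropic vectors in $\R^{r^2}$. Chernoff's bound over a finite net of directions gives $\Pb(W\ge w)\le Ce^{-(1+\lambda(H))w/2}$ for $w\le cn$. So the event $W\le cn$ contributes $O(1)$. Its complement contributes at most $e^{-c'n}(Cn/N)^N=o(1)$. For randomized tests, average over the random bits and use concavity of the square root. \qed

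\section{Proof of Theorem~\ref{unknown}}\label{appD}
Let $dh$ be the uniform probability measure on the unit sphere of $\R^m$, and let $\omega$ be the law of $t=\ip{h,h'}$. Let $\Gamma_j$ be the Gegenbauer polynomials, orthogonal for $\omega$, with $\Gamma_j(1)=1$.

Multiplication by $t$, compressed to polynomials of degree less than $k$, is a tridiagonal matrix $J_k$ with zero diagonal. Its off-diagonal entries are $(1+o(1))\sqrt{j/m}$, $1\le j<k$. So its largest eigenvalue $t_k$ satisfies $\sqrt m\,t_k\to\zeta_k$.

\subsection{The test}
The construction is a spherical analogue of the Kikuchi matrices \cite{wam}, built on the spaces used in \cite{kl}. Polynomials of degree at most $k$ on the sphere form a space of dimension $d=O(m^k)$. Let $\tilde A_\ell$ be multiplication by the $\ell$th coordinate, compressed to this space. On polynomials in $\ip{h,\cdot}$, the matrix $\sum h_\ell\tilde A_\ell$ acts as $J_{k+1}$.

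An operator with kernel $f(\ip{h,h'})$, $\deg f\le k$, has Frobenius norm $\|f\|_{L^2(\omega)}$. The map $\cS_{\tilde A}$ acts on these kernels as $J_{k+1}$, and the identity is one of them. Hence $\|\cS_{\tilde A}^j(I)\|\le\sqrt d\,t_{k+1}^j$.

Take $A=\tilde A/\sqrt{t_{k+1}}$. For every $h$,
\[
\lambda_{\max}\Big(\sum_\ell H_\ell A_\ell\Big)\ge\sqrt{\lambda t_{k+1}}\to\sqrt{\zeta_{k+1}/\kappa}>1 .
\]
Proposition~\ref{upper} proves (a).

\subsection{The lower bound}
Take $q=m^{10k}$. For small $\alpha$ the assumptions of Appendix~\ref{appB} hold, and $q^{O(1)}T^{3/2}=o(\sqrt n)$.

\paragraph{Step 1: total variation.}
We claim that, for each $h$, the laws of the board under $\Pb_H$ and $\Pb_0$ are within $\Pb_0(\tau_0<\infty)+o(1)$ in total variation. Stop at $\tau=\min(\tau_0,t_*)$ and put
\[
Z=\int e^{F_\tau}1\{F_\tau\le T+2\}\,d\pi .
\]
By (\ref{stop}), $\E_0Z\to1$. One step changes $y$ and $\Sigma$ by $O(n^{-3})$. So (\ref{FG}) and the cross-term bound of Lemma~\ref{quartic} remain valid at time $\tau$. Outside a set of pairs of measure $e^{-3T}$,
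\[
F_\tau(x)+F_\tau(x')=G(\xi(x)+\xi(x'))+o(1).
\]
By (\ref{mart}) and optional stopping, $\E_0Z^2\le1+o(1)+e^{4-T}$. Thus $Z\to1$ in $L^2$. As $Z$ is at most the likelihood ratio of the stopped board, the claim follows.

Regularity does not depend on $h$. By Lemma~\ref{regular} and a union bound over times, it now suffices to prove the following for each fixed $C_1$. At a regular time, the set
\[
\mathcal U=\{h:P(H)\not\succeq I/q\}
\]
has measure at most $n^{-C_1}$.

\paragraph{Step 2: a delocalized subspace.}
Put $M_\ell=L^{-1/2}\sum_pM_{p\ell}$ and
\[
\Delta=\sum_\ell M_\ell^2+L^{-1}\sum_{p,\ell}M_{p\ell}^2,\qquad S=\{i:\Delta_{ii}>q^{-9}\}.
\]
Then $\tr\Delta\le C\beta\le q$ and $|S|\le q^{10}$. Let the columns of $V$ be the orthonormal eigenvectors of $I_{S^c}\Delta I_{S^c}$ with eigenvalues above $1/q$. There are $d'\le q^2$ of them, and the rows of $V$ satisfy $|V_j|\le q^{-4}$.

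Let $\hat D$ be the matrix with blocks $\hat D_{\ell\ell'}=L^{-1}\sum_pV^TM_{p\ell}M_{p\ell'}V$. By (\ref{row}), $\|\hat D\|\le1+n^{-2}$. We show that
\begin{equation}\label{trace}
\tr\hat D\le16B+1,
\end{equation}
with no factor $\sigma^2$. Put $z_{pi}=(\sum_jb_{p,ij\ell}V_j)_\ell\in\R^{md'}$, so that $\tr\hat D=(nL)^{-1}\sum_{p,i}|z_{pi}|^2$. Jensen's inequality and (R2) give $L^{-1}\sum_p|z_{pi}|^4\le C(md')^2\sigma^4\le q^6$. So the terms with $|z_{pi}|>q^3$ contribute at most $1$.

Fix $p$. Set $z_i=z_{pi}$ if $|z_{pi}|\le q^3$, and $z_i=0$ otherwise. Put $s=\sum_i|z_i|^2$ and $c_{ij\ell}=\ip{z_{i\ell},V_j}+\ip{z_{j\ell},V_i}$. Then $\ip{b_p,c}=s$, $|c|^2\le2s$ and $|\ip{c_{ij},\phi}|\le1$. By (R1), Jensen's inequality and $e^u\le1+u+u^2$ for $|u|\le1$,
\[
s/4\le2nB+\log\E_0e^{\ip{\phi^p,c}/4}\le2nB+s/8 .
\]
This proves (\ref{trace}).

\paragraph{Step 3: factorization.}
Put $\eta=q^{-3}$ and $\Lambda=\hat D+\eta I$. We claim that there is a block row $\cB=[\cB_1\cdots\cB_m]$ with
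\begin{equation}\label{factor}
V^TM_\ell V=\cB_\ell+\cB_\ell^T,\qquad\cB^T\cB\preceq(1+\eta)\Lambda .
\end{equation}
The admissible $\cB$ are the matrices $R\Lambda^{1/2}$ with $\|R\|^2\le1+\eta$. By the separation theorem, it suffices to show that
\[
\sum_\ell\tr(V^TM_\ell V\,W_\ell)\le2\sqrt{1+\eta}
\]
for every row $W=[W_1\cdots W_m]$ of symmetric matrices with $\tr(W\Lambda W^T)^{1/2}=1$.

Put $Z=(W\Lambda W^T)^{1/2}+q^{-6}I$ and $A_\ell=Z^{-1/2}W_\ell Z^{-1/2}$. Then $|A|^2\le q^{15}$. Test (R4) on the vector $VZ^{1/2}\in\R^{n\times d'}$. This gives
\[
\sum_\ell\tr(V^TM_\ell V\,W_\ell)\le(1+C\epsilon)\tr Z+\tr(Z^{-1}W\hat DW^T)\le2+\eta/2,
\]
which proves (\ref{factor}). By (\ref{trace}), $\|\cB\|\le1+o(1)$ and $\|\cB\|_F^2\le CB$. Note that $\cB$ does not depend on $h$. Put $\cB(h)=\sum h_\ell\cB_\ell$.

Let $h\in\mathcal U$, and take a unit $u$ with $u^TP(H)u<1/q$. By (R4), $|I_Su|^2\le2/q$. Write $I_{S^c}u=Vv+u'$ with $V^Tu'=0$. Then $u'^T\Delta u'\le1/q$. Also $\|P(H)\|\le m$, by (\ref{row}) and (R4), and $|(P(H)-I)u'|\le m/\sqrt q$. Using (\ref{factor}) we obtain
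\[
|v-\sqrt\lambda\,\cB(h)v|^2+|u'|^2\le Cm/\sqrt q\le Cm^{-4k}.
\]
So there are unit vectors $v_h$, which we choose measurably, with
\begin{equation}\label{eig}
|v_h-\sqrt\lambda\,\cB(h)v_h|\le m^{-k}\qquad(h\in\mathcal U).
\end{equation}

\paragraph{Step 4: counting dimensions.}
This step is in the spirit of lower bounds for Delsarte's linear program \cite{ns}. Suppose that $\mathcal U$ has measure $\mu\ge n^{-C_1}$. Put
\[
\Theta_j=\iint_{\mathcal U^2}\ip{h,h'}^j\ip{v_h,v_{h'}}^2\,dh\,dh' .
\]
Multiply the vector in (\ref{eig}) by $v_h^T$, integrate, and take Frobenius norms. This gives
\begin{equation}\label{one}
\sqrt{\Theta_0}\le(1+o(1))\sqrt{\lambda\Theta_1}+\mu m^{-k}.
\end{equation}
Next let $\Omega=\int_{\mathcal U}(h\otimes v_h)(h\otimes v_h)^Tdh$, so that $\|\Omega\|_F^2=\Theta_2$. By (\ref{eig}),
\begin{equation}\label{two}
\mu/2\le\lambda\tr(\cB^T\cB\,\Omega)\le C\sqrt{mB\,\Theta_2}.
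\end{equation}

Expand $1_{\mathcal U}(h)v_hv_h^T$ in spherical harmonics. Let $a_j$ be the squared norm of the part of degree $j$, so that $\sum a_j=\mu$. By the Funk--Hecke formula, $f(t)=\sum a_j\Gamma_j(t)$ is the average of $1_{\mathcal U^2}\ip{v_h,v_{h'}}^2$ over pairs with inner product $t$. Thus $f\ge0$ and $\Theta_j=\int t^jf\,d\omega$.

Harmonics of degree $j$ satisfy $\|Y\|_s\le(s-1)^{j/2}\|Y\|_2$ for $s\ge2$ \cite{beckner}. Duality with $s=\log n$ gives $a_j\le C\mu^2\log^jn$. Laplace's formula gives
\[
|\Gamma_j(t)|\le\E\big(t^2+(1-t^2)\upsilon^2\big)^{j/2},
\]
where $\upsilon$ is a coordinate of a uniform unit vector in $\R^{m-1}$. This bound decreases in $j$, and it is $O(m^{-j/2})$ for fixed $j$ and $t=O(m^{-1/2})$.

Let $f_0=\sum_{j<2k}a_j\Gamma_j$. Use the bound on $a_j$ up to a large constant degree, and $\sum a_j=\mu$ beyond it. On any fixed range $t=O(m^{-1/2})$ we get
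\[
f_0(t)+\varepsilon\ge0,\qquad\text{where }\varepsilon=C\mu^2m^{-k}\log^{2k}n .
\]

Subtract $b/\sqrt m$ from the last diagonal entry of $J_{k+1}$, for a constant $b>0$. The spectral measure of this matrix at its first basis vector has the same moments as $\omega$ up to degree $2k$. Its atoms are $O(m^{-1/2})$. By a Schur complement, the largest atom $t'$ satisfies $\sqrt m\,t'\le\zeta_k+k/b+o(1)$. Choose $b$ so large that $\limsup\lambda t'<1$.

The polynomial $(t'-t)(f_0+\varepsilon)$ has degree at most $2k$ and is nonnegative at the atoms. So $\Theta_1\le t'(\Theta_0+\varepsilon)$. With (\ref{one}), this gives $\Theta_0\le C\varepsilon$.

The spectral measure of $J_{k+1}$ itself has the moments of $\omega$ up to degree $2k+1$. Hence $\int t^2(f_0+\varepsilon)\,d\omega\le t_{k+1}^2(\Theta_0+\varepsilon)$, and $\Theta_2\le C\varepsilon/m$. (For $k=1$, $\Theta_2$ has the extra term $a_2\int t^2\Gamma_2\,d\omega\le Ca_2/m^2$, which obeys the same bound.)

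Now (\ref{two}) gives $B\ge c\,m^k/\log^{2k}n$. This contradicts the assumption on the cost, and proves (b). \qed

\end{document}
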